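\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}_{\mathrm{G}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\su}{\mathsf{u}}

\title{A Nonperturbative Derivation of the Gaussian Noise Model for Nonstationary and Coded Inputs in the Limit of Large Dispersion per Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Gaussian noise (GN) model replaces a nonlinear fiber link by a linear channel with additive Gaussian noise. Its usual derivations are perturbative, and its finite-memory extension to nonstationary inputs was postulated. Here, a channel law for such inputs is proved from the propagation equation. The link has one polarization and fixed numbers of wavelength channels and spans. Each span obeys either the nonlinear Schr\"odinger equation, with a Kerr law that saturates at an arbitrary fixed intensity, or a split-step model with the unsaturated Kerr law. The dispersion before the first span and between spans tends to infinity. The launch powers need not be small, and may vary on the time scale of the resulting memory. For every fixed finite-variance constellation with quarter-turn symmetry, the law of the transmitted and received symbols in a finite window converges to that of a linear filter followed by independent Gaussian noise. The filter and the noise spectrum are given by an exact time--frequency recursion. The same law holds for linear codes with growing dual distance, and for any shaping of a finite constellation with vanishing rate loss. In this limit, Shannon's formula applied to the model is an achievable rate, and it is the supremum of the information rates available from fixed-length observation windows with finite constellations.
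\end{abstract}

\section{Introduction}

Coherent fiber links without inline dispersion compensation are commonly designed on the premise that dispersion turns Kerr distortion into noise. This premise is embodied in the \emph{Gaussian noise (GN) model} \cite{splett,poggiolini,johannisson,bononi}, which also underlies the usual calculation of the ``nonlinear Shannon limit'' \cite{mitra,scope}.

In its simplest form, the model combines four assertions. The signal entering each span is Gaussian. First-order perturbation theory is adequate. The distortions of different spans add in power. Finally, their sum acts at the receiver as Gaussian noise that is independent of the data. The usual derivations calculate a distortion spectrum under the first two assertions, for a stationary input.

Agrell, Alvarado, Durisi, and Karlsson \cite{aadk} pointed out that this is an unsafe basis for information theory, because coded sequences are dependent and may be nonstationary. They proposed the \emph{finite-memory GN model}, in which the noise variance follows the cube of a moving average of the input power. That rule was chosen for simplicity, and they left open the derivation of a realistic finite-memory model, preferably one that includes other wavelengths. Two questions thus arise. Which channel does a highly dispersive fiber present to a nonstationary input? Does coding change it?

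We answer these questions in the limit of large dispersion per span, for a predispersed single-polarization link with finitely many spans, modeled either by a saturating nonlinear Schr\"odinger equation (NLSE) or by any fixed split-step scheme. Theorem~\ref{th:law} shows that the link converges, on finite windows, to a linear time-varying Gaussian channel, and it identifies that channel. No expansion in the nonlinear coefficient is made. Gaussianity, independence, and incoherent accumulation are conclusions, and signal depletion, spectral broadening, and signal--noise interaction are included to all orders. The resulting noise is not the cube of a moving average. Theorem~\ref{th:coded} extends the law to two classes of dependent inputs, and Theorem~\ref{th:rate} gives the consequences for error probabilities and information rates. To our knowledge, this is the first nonperturbative proof of a GN channel law for a dispersive multispan link, even for stationary inputs.

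Earlier refinements of the GN model mostly concern the variance of the first-order perturbation. Its dependence on the constellation was found in \cite{dar,egn}, and energy correlations between symbols were recently included by Wu \emph{et al.} \cite{megn}. Rates achievable on the model of \cite{aadk} were improved by Shenoy and Sharma \cite{shenoy}, and dependent inputs were optimized numerically by Secondini \emph{et al.} \cite{selection}. For a single memoryless nonlinearity with a stationary Gaussian input, the decomposition into a linear term and uncorrelated distortion is due to Bussgang \cite{bussgang}. The Kerr case was evaluated in \cite{manassah,tang}, and the corresponding Gaussian description of multicarrier distortion is given in \cite{dardari}.

On the mathematical side, diagram expansions have been used to derive kinetic limits of the NLSE in higher dimensions \cite{ls,dh} and to study the one-dimensional equation below the kinetic time \cite{vassilev}. In those works the nonlinearity tends to zero. Our recursion is closer to the state evolution of message-passing algorithms, and we borrow from that field the combination of polynomial iterations with the method of moments \cite{blm}. Gorini \emph{et al.} \cite{gorini} studied iterations with entrywise nonlinearities and deterministic matrices, including Fourier matrices, by reduction to cactus diagrams. Lemma~\ref{lem:graph} below plays the corresponding role for dispersion.

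Sec.~\ref{sec:model} describes the link, and Sec.~\ref{sec:law} states its limiting law. Error probabilities and rates are treated in Sec.~\ref{sec:rates}, and Sec.~\ref{sec:concl} discusses the scope of the results. All proofs are in the appendices.

\emph{Notation:} A bar denotes conjugation and $*$ convolution. Gaussian variables are zero-mean and jointly circularly symmetric. The quadratic Wasserstein distance is $\mc{W}_2$; convergence in $\mc{W}_2$ means convergence in distribution together with second moments. The ideal filter with passband $\mc{I}$ is $\Pi_{\mc{I}}$.

\section{Channel Modeling: The Fiber and Its Approximations}\label{sec:model}

\subsection{The Link}

Time is measured in symbol periods. A frame has $n$ symbols and periodic boundary conditions, so that fields have the form $u(t)=\sum_{f\in\Z/n}\hat u(f)e^{2\pi ift}$. Dispersion is the operator $U_s$ that multiplies $\hat u(f)$ by $e^{-i\pi sf^2}$, and thus delays frequency $f$ by $sf$. A fiber of length $L$ has $s=-2\pi\beta_2R_\text{s}^2L$, where $\beta_2$ is the group velocity dispersion and $R_\text{s}$ the symbol rate.

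Let $S$ be the input--output map of one span, with its linear dispersion and loss removed. We allow two models.
\begin{itemize}
\item[(S1)] \emph{NLSE.} Here $Su=y(\infty)$, where
\begin{align}\label{eq:nlse}
y(s)=u+i\int_0^s\omega(x)\,U_{-x}F\bigl(U_xy(x)\bigr)\dd x,\qquad F(a)=\min\{|a|^2,P_\text{sat}\}\,a .
\end{align}
The real integrable function $\omega$ is the nonlinear coefficient times the power profile of the span, and $P_\text{sat}<\infty$ is arbitrary.
\item[(S2)] \emph{Split-step model.} Here $S$ is a composition of finitely many maps $U_{-s}K_\gamma U_s$, each with its own real $s$ and $\gamma$, where $K_\gamma u=ue^{i\gamma|u|^2}$. The case $S=K_\gamma$ is called a \emph{one-step span}.
\end{itemize}

The dispersion accumulated before span $m$ is $nz_m$, where $0<z_1<\dots<z_M$. The field after amplifier $m$, referred back to zero dispersion, is then
\begin{align}\label{eq:link}
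v_m=\Pi_{\mc{B}}\,U_{-nz_m}\,S\,U_{nz_m}v_{m-1}+w_m,\qquad m=1,\dots,M .
\end{align}
The amplifier band $\mc{B}$ is a bounded interval. The noise coefficients $\hat w_m(f)$, $f\in\mc{B}$, are independent $\mc{CN}(0,\sigma^2/n)$ variables, independent of $v_0$, with $\sigma^2>0$. They vanish outside $\mc{B}$.

We let $n\to\infty$ with everything else fixed. The dispersive spread of one channel, $nz_M$ symbols, is thus a fixed multiple of the frame length. The condition $z_1>0$ means that the signal is predispersed.

\begin{remark}
The limit includes a lossy fiber whose spans become long compared with the attenuation length, at fixed $\sigma^2$. Indeed, stopping \eqref{eq:nlse} at $s$ changes $Su$ by at most $P_\text{sat}\int_s^\infty|\omega|$ times the $L^2$ norm of $u$, and $S$ is Lipschitz in $L^2$ uniformly in $n$.
\end{remark}

\subsection{Transmitter and Receiver}\label{sec:tx}

Channel $c\in\{1,\dots,J\}$ occupies the band $\mc{I}_c=[c-\frac12,c+\frac12)\subseteq\mc{B}$ and carries the symbols
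\begin{align}
X_{c,k}=\sqrt{p_c(k/n)}\;\xi_{c,k},\qquad k\in\Z/n\Z .
\end{align}
The \emph{power profiles} $p_c\ge0$ are bounded, piecewise continuous, and $1$-periodic. Except in Theorem~\ref{th:coded}, the $\xi_{c,k}$ are independent and identically distributed (i.i.d.). Their law $\mu$ has unit variance and is invariant under multiplication by $i$. This covers square quadrature amplitude modulation (QAM), Gaussian symbols, and circularly symmetric heavy-tailed laws of finite variance.

The pulses are Nyquist pulses: $\hat v_0(f)=\frac1n\sum_kX_{c,k}e^{-2\pi ifk}$ for $f\in\mc{I}_c$, and $\hat v_0=0$ outside these bands. The receiver compensates the dispersion, filters, and samples, which gives $Y_{c,k}=(\Pi_{\mc{I}_c}v_M)(k)$.

\subsection{The Regular and Finite-Memory GN Models}

For one channel, both models set $Y_k=X_k+Z_k$ with white Gaussian noise. In the regular model, its variance is $P_\text{ASE}+\eta P^3$, where $P$ is the average power, $P_\text{ASE}$ the amplifier noise, and $\eta$ a constant. In the finite-memory model \cite{aadk}, it is
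\begin{align}\label{eq:aadk}
P_\text{ASE}+\eta\biggl(\frac{1}{2N+1}\sum_{|j-k|\le N}|X_j|^2\biggr)^{3},
\end{align}
where $2N$ corresponds to our $nz_M$.

\subsection{One Span with a Gaussian Input}\label{sec:gauss}

The map $S$ also acts on strictly stationary, mean-square continuous processes on $\R$. Filters act through the spectral representation, and \eqref{eq:nlse} is solved by Picard iteration in mean square, since $F$ is Lipschitz.

Let $\su$ be a stationary Gaussian process with spectral density $V\in L^1(\R)$. Projecting $S\su$ onto the closed complex-linear span of $\su$ gives a filtered version of $\su$ and an uncorrelated remainder. We denote the transfer function of the filter by $g[V]$; its values where $V=0$ are immaterial. The remainder has a spectral density (Lemma~\ref{lem:poly}), denoted by $\mc{D}[V]$. These two functions are the only properties of the span that survive in the limit.

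\section{The Limiting Channel Law}\label{sec:law}

\subsection{Nonstationary Inputs}

Let $\tau\in\R/\Z$ be the position in the frame. Put $W_0(\tau,f)=p_c(\tau)$ for $f\in\mc{I}_c$, and $W_0=0$ outside the channel bands. We define gains $G_m$, noise spectra $Q_m$, and total spectra $W_m=|G_m|^2W_0+Q_m$, starting from $G_0=1$ and $Q_0=0$. The spectrum that span $m$ sees at time $n\theta$ is
\begin{align}\label{eq:V}
V_{m,\theta}(f)=W_{m-1}(\theta-z_mf,f).
\end{align}
For $f\in\mc{B}$, and with $V=V_{m,\tau+z_mf}$, let
\begin{align}
G_m(\tau,f)&=g[V](f)\,G_{m-1}(\tau,f),\label{eq:G}\\
Q_m(\tau,f)&=|g[V](f)|^2\,Q_{m-1}(\tau,f)+\mc{D}[V](f)+\sigma^2 ,\label{eq:Q}
\end{align}
and let both vanish for $f\notin\mc{B}$. The recursion has finite memory: $G_M(\tau,\cdot)$ and $Q_M(\tau,\cdot)$ involve the profiles only within distance $|\mc{B}|\sum_mz_m$ of $\tau$.

The \emph{limiting channel at $\tau$} has i.i.d.\ symbols $\xi_{c,j}\sim\mu$, $j\in\Z$, and outputs
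\begin{align}\label{eq:limit}
Y_{c,j}=\sqrt{p_c(\tau)}\sum_{l\in\Z}h_{c,\tau}(l)\,\xi_{c,j-l}+Z_{c,j},\qquad
h_{c,\tau}(l)=\int_{\mc{I}_c}G_M(\tau,f)e^{2\pi ifl}\dd f .
\end{align}
The sequences $Z_1,\dots,Z_J$ are stationary, Gaussian, and independent of each other and of the symbols. The spectral density of $Z_c$ is $Q_M(\tau,f)$, $f\in\mc{I}_c$.

\begin{theorem}\label{th:law}
Consider the link \eqref{eq:link} with spans of type (S1) or (S2), with $0<z_1<\dots<z_M$, and with the inputs of Sec.~\ref{sec:tx}. Fix $r\ge0$. Let $\Lambda_{n,k}$ be the joint law of $(\xi_{c,k+j},Y_{c,k+j})$, $1\le c\le J$, $|j|\le r$, on the link, and let $\Lambda_\tau$ be the corresponding law in \eqref{eq:limit}. Then
\begin{align}\label{eq:main}
\lim_{n\to\infty}\int_0^1\mc{W}_2^2\bigl(\Lambda_{n,\lfloor n\tau\rfloor},\Lambda_\tau\bigr)\dd\tau=0 .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:moments} and~\ref{app:law}.
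\end{IEEEproof}

Neither the power nor the nonlinear coefficient is assumed to be small. The gain and the noise spectrum do not depend on the constellation.

\subsection{Closed Form and Comparison}

\begin{corollary}\label{cor:closed}
For one-step spans, with $P=\int V$ and $\check V(f)=V(-f)$,
\begin{align}\label{eq:closed}
g[V]=\frac{1}{(1-i\gamma P)^2},\qquad
\mc{D}[V]=\sum_{l\ge1}\frac{(l+1)\gamma^{2l}}{(1+\gamma^2P^2)^{l+2}}\;V*(V*\check V)^{*l}.
\end{align}
If $\gamma\to0$ with fixed profiles and $\sigma^2=O(\gamma^2)$, then, uniformly in $\tau$ and $f\in\mc{B}$,
\begin{align}
G_M(\tau,f)&=1+2i\gamma\sum_{m=1}^M\int\Omega_m(f_1)\dd f_1+O(\gamma^2),\label{eq:Gweak}\\
Q_M(\tau,f)&=M\sigma^2+2\gamma^2\sum_{m=1}^M\iint\Omega_m(f_1)\Omega_m(f_2)\Omega_m(f_1+f_2)\dd f_1\dd f_2+O(\gamma^4),\label{eq:Qweak}
\end{align}
where $\Omega_m(x)=W_0(\tau-z_mx,f+x)$.
\end{corollary}
\begin{IEEEproof}
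See Appendix~\ref{app:closed}.
\end{IEEEproof}

For constant profiles, \eqref{eq:Qweak} is the GN integral for one-step spans, accumulated incoherently. For varying profiles, the law differs from \eqref{eq:aadk} in two ways.

First, moving averages of the power appear in the \emph{phase} \eqref{eq:Gweak}. This phase depends on both time and frequency, so a nonstationary input causes intersymbol interference at first order in $\gamma$.

Second, the noise couples the powers at three times $\tau_1$, $\tau_2$, $\tau_3$ with $\tau_1+\tau_2-\tau_3=\tau$. Consider one channel carrying a single burst of power $p$ and duration $nb$, where $b\le z_1$ and $z_M\le1$. At the center of the burst and of the band, the nonlinear term in \eqref{eq:Qweak} equals $\frac32\gamma^2p^3b^2\sum_mz_m^{-2}$. The rule \eqref{eq:aadk} gives a term proportional to $p^3b^3$. Whatever the value of $\eta$, it therefore underestimates the leading nonlinear noise in short bursts by an unbounded factor.

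\subsection{Coded Inputs}

\begin{theorem}\label{th:coded}
Theorem~\ref{th:law} remains true, with the same limiting channel, if independence of the symbols is replaced by either of the following conditions.
\begin{itemize}
\item[(a)] Any $d_n$ of the symbols $\xi_{c,k}$ are i.i.d.\ with law $\mu$, where $d_n\to\infty$.
\item[(b)] The law $\mu$ has finite support, and the relative entropy of the joint law of the symbols with respect to $\mu^{\otimes Jn}$ is $o(n)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:coded}.
\end{IEEEproof}

Suppose that the channels are encoded independently. Condition (a) holds for square QAM and uniformly chosen codewords of any linear codes whose dual distance tends to infinity, at any code rate. Condition (b) is what we mean by vanishing rate loss. It holds for sequence selection \cite{selection} with acceptance probability $e^{-o(n)}$, whatever the selection metric. It also holds for \emph{every} fixed codeword whose composition tends to $\mu$ and lies in its support, after a uniformly random interleaver. The interleaved word is uniform on a type class $\nu$, and its relative entropy is $nD(\nu\|\mu)+O(\log n)$.

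\section{Error Probability and Information Rates}\label{sec:rates}

Let $\bY_{k-r}^{k+r}$ collect the outputs of all $J$ channels in slots $k-r,\dots,k+r$. Define $\mathrm{SER}_c(n,r)$ as the smallest symbol error rate of any detector that estimates each $\xi_{c,k}$ from $k$ and $\bY_{k-r}^{k+r}$. This class includes all nonlinear equalizers with that window. Define also the \emph{window-limited rate}
\begin{align}
R_c(n,r)=\frac1n\sum_kI\bigl(\xi_{c,k};\,\xi_{c,k-r},\dots,\xi_{c,k-1},\bY_{k-r}^{k+r}\bigr),
\end{align}
which corresponds to an optimal symbol metric on the window, aided by past decisions. Shannon's formula for the limiting channel is
\begin{align}\label{eq:C}
C_c=\int_0^1\!\int_{\mc{I}_c}\log_2\biggl(1+\frac{|G_M(\tau,f)|^2p_c(\tau)}{Q_M(\tau,f)}\biggr)\dd f\dd\tau .
\end{align}

\begin{theorem}\label{th:rate}
Under the assumptions of Theorem~\ref{th:law}, the following statements hold.
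\begin{itemize}
\item[(a)] For finitely supported $\mu$ and fixed $r$, $\mathrm{SER}_c(n,r)$ and $R_c(n,r)$ converge to the averages over $\tau$ of the same quantities for \eqref{eq:limit}.
\item[(b)] The supremum of $\lim_nR_c(n,r)$ over $r$ and over finitely supported $\mu$ equals $C_c$.
\item[(c)] For Gaussian symbols, $\liminf_n\frac1nI\bigl((X_{c,k})_k;(Y_{c,k})_k\bigr)\ge C_c$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

By (c), the rates $C_c$ are asymptotically achievable with separate receivers and coding across frames. By (b), processing a fixed window jointly and nonlinearly does not improve on them.

\begin{corollary}\label{cor:peak}
For one-step spans with $\gamma\ne0$ and all profiles,
\begin{align}
\sum_{c=1}^JC_c\le J\log_2\biggl(1+\frac{1}{3|\gamma|\sigma^2J}\biggr).
\end{align}
If fixed profiles are all multiplied by a factor that tends to infinity, then every $C_c$ tends to zero.
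\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:concl}

At large dispersion per span, the link \eqref{eq:link} has an exact finite-memory GN model, given by \eqref{eq:V}--\eqref{eq:limit}. The result separates the two concerns raised in \cite{aadk}. Nonstationarity does change the channel, although not according to \eqref{eq:aadk}. The dependence introduced by the codes in Theorem~\ref{th:coded} does not change it. For one-step spans and window-limited reception, the decay of the rate at high power is a property of the link itself, for every fixed profile shape.

The results have several limits. The quantity $C_c$ is not claimed to be the Shannon capacity, since backpropagation uses a window that grows with the memory. Predistortion and shaping with a nonvanishing rate loss are not covered in general. Neither are inputs in which single symbols carry energy proportional to the memory, as in the lower bound of \cite{aadk}. The bandwidth and the number of spans are fixed as the dispersion grows, and we give no convergence rate for the full link. The constellation-dependent corrections of \cite{dar,egn} can therefore remain significant in a given system. The continuous NLSE without saturation is not treated, because we do not have Lemma~\ref{lem:span} for it.

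\appendices

\section{Moments of Polynomial Links}\label{app:moments}

Let $\xi_c(t)$ be the field in the band $\mc{I}_c$ with $\xi_c(k)=\xi_{c,k}$, and let $\xi=\sum_c\xi_c$. A \emph{polynomial link} is obtained from \eqref{eq:link} by three changes, none of which depends on $n$.
\begin{itemize}
\item The symbols are replaced by $\xi'_{c,k}$, which is $\xi_{c,k}\mathbf{1}\{|\xi_{c,k}|\le A\}$ rescaled to unit variance.
\item The input is $v'_0(t)=\sum_ca_c(t/n)\xi'_c(t)$, where the $a_c$ are $1$-periodic trigonometric polynomials.
\item In span $m$, $S$ is replaced by a finite linear combination $\phi_m$ of monomials
\begin{align}\label{eq:mono}
u\mapsto e^{2\pi ikt/n}\prod_{j=0}^du(t+s_j)\prod_{j=1}^d\ov{u(t+s'_j)},\qquad k\in\Z .
\end{align}
\end{itemize}
Its fields are denoted by $v'_m$. We write $\EG$ for expectation when the $\xi'_{c,k}$ are replaced by i.i.d.\ $\mc{CN}(0,1)$ variables.

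The \emph{observables at span $m$} are the values of $U_{nz_m}\xi'$ and $U_{nz_m}v'_{m-1}$ at arbitrary times. The \emph{observables at the receiver} are the values of $\xi'_c$ and $\Pi_{\mc{I}_c}v'_M$. A \emph{moment} is the expectation of a product of observables and conjugated observables, all at one location. Constants below may depend on the link and on the order of the moment, but not on $n$ or on the times.

\subsection{Diagrams}

Expanding an observable gives finitely many terms, each described by a rooted tree. Its inner vertices are monomials. Its leaves, called \emph{sources}, are factors $e^{2\pi ikt/n}\xi'_c(t)$ or $w_j(t)$, possibly conjugated. Each tree has an odd number of sources. For a product of such terms, join all the roots to a new vertex $o$, and call the resulting tree $H$.

The moment--cumulant formula expresses the expectation as a sum over partitions of the sources into \emph{blocks}. A nonzero noise cumulant pairs $\hat w_j(f)$ with its conjugate and equals $\sigma^2/n$. A cumulant of $l$ possibly conjugated coefficients of one $\xi'_c$ equals a constant times $n^{1-l}$ if the signed sum of their frequencies is an integer, and is zero otherwise. By the symmetry of $\mu$, only even $l$ contribute. If $l=2$, exactly one coefficient is conjugated and the two frequencies are equal. Blocks with $l\ge4$ are called \emph{large}.

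Add to $H$ one vertex for each block, joined to its sources. The resulting graph $\Gamma$, together with a choice of the integer for each large block, is a \emph{diagram}. The number of diagrams is independent of $n$. Each is connected, has only even degrees, and has cycle rank $\beta=\sum_{\text{blocks}}(l-1)$.

An edge that carries an unconjugated factor is directed from block to source, or from child to parent. The other edges are directed oppositely. Sources, monomials, and blocks of size two are then \emph{balanced}, meaning that their in- and out-degrees agree. Assign \emph{levels} $\ell$ as follows. A monomial of span $j$ has level $z_j$. The vertex $o$ has level $z_m$ for a moment at span $m$, and level $0$ for a moment at the receiver. Sources and blocks have level $0$. The \emph{weight} of an edge $e$ is
\[
\lambda_e=\ell(\text{head of }e)-\ell(\text{tail of }e).
\]
Collecting the dispersion factors, the value of a diagram is a constant times
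\begin{align}\label{eq:value}
n^{-\beta}\sum_{(f_e)}\exp\Bigl(-i\pi n\sum_e\lambda_ef_e^2+2\pi i\sum_et_ef_e\Bigr).
\end{align}
The $t_e$ are signed observation times on the edges at $o$, and fixed shifts elsewhere. Each $f_e\in\Z/n$ is confined to a bounded interval. The net flow of frequency into each vertex is prescribed. It is a fixed multiple of $1/n$ at sources and monomials, zero at blocks of size two, and the chosen integer at large blocks. These values determine the net flow into $o$.

An assignment $(f_e)$ is determined by its values on the $\beta$ edges outside a spanning tree. Hence \eqref{eq:value} is $O(1)$.

A \emph{trail} is a walk without repeated edges, with directions ignored. Its weight is the sum of $\lambda_e$ over its edges. A diagram is \emph{resonant} if all its closed trails have weight zero.

\begin{lemma}\label{lem:osc}
The value of a nonresonant diagram is $O(n^{-1/2})$.
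\end{lemma}
\begin{IEEEproof}
Take a closed trail of weight $\lambda\ne0$. On its edges, set $\zeta_e=1$ or $-1$ according as it follows or opposes the direction of $e$. Set $\zeta_e=0$ elsewhere. Replacing $f$ by $f+j\zeta/n$, $j\in\Z$, preserves all net flows.

The sum \eqref{eq:value} thus splits into lines, on each of which $j$ ranges over an interval of $O(n)$ integers. There are $O(n^{\beta-1})$ lines: the trail contains an edge $e$ outside the spanning tree, and each line passes through a point with $f_e=0$ and bounded coordinates. Along a line, the phase is $-\pi\lambda j^2/n$ plus an affine function of $j$.

Van der Corput's estimate \cite[Th.~2.2]{gk} bounds a sum of $e^{i(aj^2+bj)}$ over $L$ consecutive integers by a constant times $L|a|^{1/2}+|a|^{-1/2}$, for all real $b$ and $a\neq0$. Each line therefore contributes $O(\sqrt n)$ to the sum.
\end{IEEEproof}

\begin{lemma}\label{lem:graph}
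In a resonant diagram, any two vertices of different levels are separated by a cut of two edges.
\end{lemma}
\begin{IEEEproof}
Since $\Gamma$ is connected and has even degrees, all its edges form one closed trail. The weight of this trail is $\ell(o)$ times the difference between the in- and out-degree of $o$. By resonance, every vertex of positive level, including $o$ if $\ell(o)>0$, is thus balanced.

We first construct a special Euler tour by the splicing argument of Kotzig \cite{kotzig}. Pair the edges at each vertex, always pairing an incoming with an outgoing edge at vertices of positive level. Following the pairs decomposes $\Gamma$ into closed trails. If there are several, two of them share a vertex. Exchanging partners there merges them, and this can be done while pairing incoming with outgoing edges. We may therefore assume that there is only one trail. Any segment of this tour from a vertex $x$ to a vertex $y$ has weight
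\begin{align}\label{eq:segment}
\pm\ell(x)\pm\ell(y),
\end{align}
because the two contributions of each intermediate visit cancel or are zero.

Call two distinct vertices \emph{interlaced} if the tour visits them in the cyclic order $x,y,x,y$. These visits cut the tour into four trails between $x$ and $y$, any two of which form a closed trail. All pairwise sums of the four weights vanish, so each weight vanishes. By \eqref{eq:segment}, $\ell(x)=\ell(y)$.

Now suppose that $\ell(a)\ne\ell(b)$. Let $\mc{K}$ consist of $a$ and all vertices linked to it by a chain of interlaced pairs. Then $b\notin\mc{K}$. The visits to $\mc{K}$ cut the tour into arcs, and we claim that each $y\notin\mc{K}$ is visited in only one arc. Otherwise, two visits to $y$ would divide the tour into two parts, both of which visit $\mc{K}$. No vertex of $\mc{K}$ is visited in both parts, since it would be interlaced with $y$. Thus $\mc{K}$ would split into two nonempty sets with no interlaced pair between them, a contradiction.

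The interior vertices of the arc containing $b$ are consequently joined to the rest of $\Gamma$ only by the first and last edges of that arc.
\end{IEEEproof}

\subsection{Evaluation of the Moments}

For an observable $y$ at the receiver, define its \emph{linear part} $y^\text{L}=\sum_{c,j}\EG[y\,\ov{\xi'_{c,j}}]\,\xi'_{c,j}$.

\begin{lemma}\label{lem:moments}
For every polynomial link, the following statements hold.
\begin{itemize}
\item[(a)] Up to $O(n^{-1/2})$, the moments at span $m$ are those of a Gaussian family whose covariance is given by $\EG$.
\item[(b)] Up to $O(n^{-1/2})$, the moments at the receiver are those of the family $y^\text{L}+Z_y$. Here $(Z_y)$ is Gaussian, is independent of $\xi'$, and has the covariance that $(y-y^\text{L})$ has under $\EG$.
\item[(c)] For two observed fields $y$, $\tilde y$ at one location, the function $(\tau,s)\mapsto\EG[y(n\tau)\ov{\tilde y(n\tau-s)}]$ is bounded and Lipschitz, uniformly in $n$. At the receiver,
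\begin{align}\label{eq:decay}
\EG\bigl[y(k)\ov{\xi'_{c,j}}\bigr]=O\Bigl(\frac{1}{1+\operatorname{dist}(k-j,n\Z)}\Bigr).
\end{align}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If three edges leave a connected subgraph, then some vertex of the subgraph is the start of three edge-disjoint paths that end with these edges. It is the median of their inner endpoints in a spanning tree of the subgraph. We call it a \emph{center}. Its degree is at least three, so it is neither a source nor a block of size two.

(a) Consider a resonant diagram. Three edges of a large block would have a center in $H$. This center is $o$ or a monomial, so it has positive level, contrary to Lemma~\ref{lem:graph}. There are hence no large blocks. Likewise, a component of $\Gamma-o$ with three edges to $o$ would have as center a monomial of level below $z_m=\ell(o)$, which is impossible. Since cuts have even size, each component consists of two trees whose sources are paired among themselves.

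The sum of all diagrams of this shape is Wick's formula for the covariance $\EG$. Lemma~\ref{lem:osc} applies to all other diagrams.

(b) Again consider a resonant diagram. Now $\ell(o)=0$, and Lemma~\ref{lem:graph} forces the center in $H$ of three edges of a large block to be $o$. Let $\mc{A}$ consist of $o$ and the large blocks. Each large block is joined to $o$ by three edge-disjoint paths, so no cut of two edges splits $\mc{A}$.

Suppose that a component of $\Gamma-\mc{A}$ has three edges to $\mc{A}$. Its center is a monomial that no cut of two edges separates from $\mc{A}$, and hence none separates it from $o$. This contradicts Lemma~\ref{lem:graph}. Every component therefore has exactly two edges to $\mc{A}$. It also contains at least one whole tree, so it is of one of two types:
\begin{itemize}
\item two trees whose sources are paired among themselves;
\item one tree, with one source in a large block and the other sources paired among themselves.
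\end{itemize}

Sum over all diagrams whose components are of these types; the others are $O(n^{-1/2})$. Components of the first type sum to the second moments under $\EG$. By Wick's formula, leaving one symbol source free and pairing the others produces exactly the linear part of an observable. A large block, together with its attached trees, thus sums to the joint cumulant of the corresponding linear parts. The total is the moment--cumulant expansion of a family whose second moments are given by $\EG$ and whose higher cumulants are those of $(y^\text{L})$. The family $(y^\text{L}+Z_y)$ has these cumulants.

(c) Under $\EG$, all blocks have size two. The frequencies on the two edges at $o$ are bounded and differ by $O(1/n)$. Differentiating \eqref{eq:value} gives the first claim.

For \eqref{eq:decay}, note that all vertices are balanced, so adding $l/n$ to every $f_e$ preserves the net flows. Moreover, $\sum_e\lambda_e=0$, and
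\[
\sum_e\lambda_ef_e=\sum_x\ell(x)\,(\text{net flow into }x)=O(1/n).
\]
On each of the $O(n^{\beta-1})$ resulting lines, \eqref{eq:value} is thus a geometric sum in $l$, with $O(n)$ terms and ratio $e^{2\pi i(k-j+O(1))/n}$. Such a sum is $O(n/(1+\operatorname{dist}(k-j,n\Z)))$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:law}}\label{app:law}

\subsection{Local Convergence}

A \emph{field} now means a sequence, indexed by $n$, of random $n$-periodic functions. Let $T$ be uniform on $[0,n)$ and independent of everything else. Then $u(T+\cdot)$ is stationary. Put
\[
\|u\|=\limsup_{n\to\infty}\bigl(\E|u(T)|^2\bigr)^{1/2}.
\]
Dispersion preserves this seminorm, and ideal filters do not increase it.

For a possibly vector-valued field, write $u\Rightarrow\su$ if, for all $s_1,\dots,s_l$, the law of $(T/n,u(T+s_1),\dots,u(T+s_l))$ converges in $\mc{W}_2$ to that of $(\tau,\su(s_1),\dots,\su(s_l))$. Here $\tau$ is uniform, and $\su$ is mean-square continuous and, given $\tau$, stationary.

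\begin{lemma}\label{lem:span}
If $(x,u)\Rightarrow(\mathsf{x},\su)$, then $(x,u,Su)\Rightarrow(\mathsf{x},\su,S\su)$. Moreover, for each $\epsilon>0$ there is a $\delta>0$ such that every field $u'$ with $\|u-u'\|<\delta$ satisfies $\|Su-Su'\|<\epsilon$.
\end{lemma}
\begin{IEEEproof}
Call an operation \emph{admissible} if appending its output to any convergent vector field, and to its limit, preserves the convergence. Finite linear combinations of time shifts are admissible. So are continuous pointwise maps of at most linear growth, by uniform integrability. So is any operation that admissible ones approximate arbitrarily well, both in $\|\cdot\|$ on the field and in mean square on its limit.

The spectral measures of a convergent field converge weakly, by L\'evy's continuity theorem, and are hence tight. For fixed $s$, the function $e^{-i\pi sf^2}$ is a locally uniform limit of uniformly bounded trigonometric polynomials with real frequencies. Thus $U_s$ is admissible, which settles the first claim for (S2).

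For (S1), consider an integral $\int\omega(x)y_x\dd x$ of outputs of admissible operations, with uniformly bounded second moments. Approximate the integral in the limit by a finite sum. For the field, the squared error of the same sum is a double integral of inner products, and it converges to the squared error in the limit by dominated convergence. The integral is therefore admissible, and by induction so are all Picard iterates of \eqref{eq:nlse}. They converge at a rate that depends only on $\int|\omega|$, the Lipschitz constant of $F$, and the second moment of the input. Hence $S$ is admissible.

For (S1), the second claim follows from Gr\"onwall's inequality. For (S2), use at each step the bound
\[
|K_\gamma a-K_\gamma b|\le C_A|a-b|+2|a|\,\mathbf{1}\{|a|>A\},
\]
where $a$ is the intermediate field generated by $u$. The bound follows from $|K_\gamma a-K_\gamma b|\le|a-b|+|a|\min\{2,|\gamma|\,||a|^2-|b|^2|\}$. By the first claim, $|a|^2$ is uniformly integrable, so the last term is small for large $A$.
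\end{IEEEproof}

\begin{lemma}\label{lem:poly}
Given $\tau$, let $\su$ be stationary and Gaussian, with variance bounded in $\tau$. Then $S\su(0)$ is a mean-square limit of linear combinations of the monomials $e^{2\pi ik\tau}\prod_{j=0}^d\su(s_j)\prod_{j=1}^d\ov{\su(s'_j)}$, with rational shifts and complex rational coefficients. The remainder in Sec.~\ref{sec:gauss} has a spectral density.
\end{lemma}
\begin{IEEEproof}
The variable $S\su(0)$ is a square-integrable function of $e^{2\pi i\tau}$ and of $\su(s)$, $s\in\mathbb{Q}$. Finitely many of these have finite exponential moments, so polynomials in them and their conjugates are dense. The contraction $\psi\mapsto\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\psi(e^{i\theta}\su)\dd\theta$ fixes $S\su(0)$ and removes all monomials not of the stated form.

Now let $\su$ have a spectral density. By Wick's formula, the covariance function of a polynomial of odd degree of this form is a sum of products of shifted covariance functions of $\su$ and their conjugates, with at least one factor depending on the lag. It is thus the Fourier transform of an integrable function. Absolute continuity of the spectrum is preserved by mean-square limits.
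\end{IEEEproof}

\subsection{Wigner Densities}

A vector field $\bu$ has \emph{Wigner density} $\bW$, an integrable matrix function, if for all $k\in\Z$ and $s\in\R$,
\begin{align}\label{eq:wigner}
\E\bigl[e^{-2\pi ikT/n}\bu(T)\bu(T-s)^\dagger\bigr]\to\iint e^{-2\pi ik\tau+2\pi ifs}\,\bW(\tau,f)\dd\tau\dd f ,
\end{align}
where $\dagger$ is the conjugate transpose. The left side is $\int e^{2\pi ifs}\dd\nu_{n,k}(f)$, where
\[
\nu_{n,k}=\sum_f\E\bigl[\hat\bu(f+k/n)\hat\bu(f)^\dagger\bigr]\delta_f .
\]
The trace of $\nu_{n,0}$ converges weakly to a measure without atoms, and it controls every $\nu_{n,k}$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:wigner} extends from the test functions $e^{2\pi ifs}$ to bounded functions with finitely many discontinuities.

Two rules follow. Ideal filters multiply the entries of $\bW$ by the indicators of their passbands. The operator $U_{nz}$ multiplies $\nu_{n,k}$ by $e^{-2\pi ikzf}e^{-i\pi zk^2/n}$, and so it changes the density to
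\begin{align}\label{eq:shear}
\bW(\tau-zf,f).
\end{align}

\subsection{Induction over the Spans}

It suffices to show that every subsequence of $n$ has a further subsequence along which \eqref{eq:main} holds. There are countably many polynomial links with rational parameters. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that the functions in Lemma~\ref{lem:moments}(c) converge locally uniformly for all of them. Only such links are used below. We prove two statements for $m=0,\dots,M$.
\begin{itemize}
\item[(i)] The pair $(\xi,v_m)$ is approximated arbitrarily well in $\|\cdot\|$ by pairs $(\xi',v'_m)$ from polynomial links.
\item[(ii)] The pair $(\xi,v_m)$ has a Wigner density whose $(2,1)$ entry is $G_m\sqrt{W_0}$ and whose $(2,2)$ entry is $W_m$.
\end{itemize}

Let $m=0$. For $f$ and $f+k/n$ in $\mc{I}_c$, we have $\E[\hat v_0(f+k/n)\ov{\hat v_0(f)}]=n^{-2}\sum_jp_c(j/n)e^{-2\pi ijk/n}$. The other entries are analogous, and (ii) follows. For (i), take $A$ large and $a_c$ close to $\sqrt{p_c}$ in $L^2$, and use Parseval's identity. The field $a_c(t/n)\xi'_c(t)$ differs from the interpolation of its samples in only $O(1)$ Fourier coefficients, each of variance $O(1/n)$.

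Assume (i) and (ii) for $m-1$. Put $(x,u)=U_{nz_m}(\xi,v_{m-1})$, and let $(x',u')$ be its counterpart in an approximating link. By Lemma~\ref{lem:moments}(a), $(x',u')\Rightarrow(\mathsf{x}',\su')$, with convergence of all moments. Given $\tau$, this limit is Gaussian, with variances bounded in $\tau$.

Since $(x,u)$ is arbitrarily close to fields with bounded fourth moments, its squared norm at $T$ is uniformly integrable. Any limit point of its finite-dimensional laws can be coupled, with the same $\tau$ and arbitrarily small mean-square error, to a conditionally Gaussian law. It is therefore conditionally Gaussian itself. Its conditional covariance is determined by (ii) and \eqref{eq:shear}. Thus $(x,u)\Rightarrow(\mathsf{x},\su)$, where, given $\tau=\theta$, the pair is stationary and Gaussian and $\su$ has the spectral density $V_{m,\theta}$ of \eqref{eq:V}.

By Lemma~\ref{lem:span}, $(x,Su)\Rightarrow(\mathsf{x},S\su)$. Condition on $\tau=\theta$ and write $V=V_{m,\theta}$. The remainder in Sec.~\ref{sec:gauss} is a function of $\su$ that is orthogonal to the linear span of $\su$. Since $\E[\mathsf{x}(s)\mid\su]$ lies in that span, the remainder is also uncorrelated with $\mathsf{x}$. The span therefore multiplies the cross-spectrum by $g[V]$ and changes $V$ to $|g[V]|^2V+\mc{D}[V]$. Undoing the dispersion by \eqref{eq:shear}, filtering, and adding the independent noise $w_m$ gives \eqref{eq:G} and \eqref{eq:Q}. This proves (ii).

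For (i), first choose the approximating link so that $\|\xi-\xi'\|$ and $\|Su-Su'\|$ are less than $\epsilon$, using Lemma~\ref{lem:span}. Then choose $\phi_m$ by Lemma~\ref{lem:poly} so that it approximates $S\su'(0)$ within $\epsilon$. Lemma~\ref{lem:span}, applied to $u'$, and the boundedness of all moments of $u'$ give $\|Su'-\phi_m(u')\|\le\epsilon$. Hence $\|v_m-v'_m\|\le2\epsilon$, which completes the induction.

\subsection{The Receiver}

Consider first a polynomial link, with sampled outputs $Y'$, around the slot $\lfloor n\tau\rfloor$. The coefficients of the linear parts converge, and by \eqref{eq:decay} their tails are uniformly small in $\ell^2$. By Lemma~\ref{lem:moments}(b), all moments of $(\xi',Y')$ on finite windows therefore converge to those of a channel
\begin{align}\label{eq:polylimit}
Y'=h'_\tau*\xi'+Z' .
\end{align}
Here $h'_\tau$ is a square-summable matrix filter, and $Z'$ is Gaussian and independent of $\xi'$. This law is sub-Gaussian and thus determined by its moments. The convergence consequently holds in $\mc{W}_2$ for every $\tau$, with second moments bounded in $\tau$.

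Now let $K$ be a uniform slot. Take a sequence of approximating links whose errors in (i) tend to zero. Pass to a joint limit point of $K/n$ and of all the sequences $\xi$, $Y$, $\xi'$, $Y'$, centered at $K$. By Parseval's identity, sampling a field in a band $\mc{I}_c$ preserves its mean square. In the limit, we therefore have $(\xi',Y')\to(\xi,Y)$ coordinatewise in mean square along the sequence of links. Also, $\xi$ is i.i.d.\ and independent of the limit $\tau$ of $K/n$.

Let $\mathsf{P}$ be the orthogonal projection onto the closed span of the variables $a(\tau)\xi_{c,j}$, $a\in L^2$, and define $\mathsf{P}'$ likewise from $\xi'$. The maps $(a_{c,j})\mapsto\sum a_{c,j}(\tau)\xi_{c,j}$ and $(a_{c,j})\mapsto\sum a_{c,j}(\tau)\xi'_{c,j}$ are isometries whose difference has norm $(\E|\xi_{1,0}-\xi'_{1,0}|^2)^{1/2}$. Hence $\mathsf{P}'\to\mathsf{P}$ in operator norm, and
\[
Z'=Y'-\mathsf{P}'Y'\;\longrightarrow\;Z=Y-\mathsf{P}Y
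\]
in mean square. Given $\tau$, the sequence $Z$ is thus Gaussian and independent of $\xi$, and $Y-Z$ is linear in $\xi$.

Such a law is determined by its conditional second moments. For polynomial links, Lemma~\ref{lem:moments}(b) and (c) show that averages of the form \eqref{eq:wigner} have the same limits whether they are centered at $K$ or at $T$. By (i) and Parseval's identity, the same holds for the fields $\xi_c$ and $\Pi_{\mc{I}_c}v_M$ of the true link, whose squared samples are uniformly integrable. By (ii), the conditional second moments are those of \eqref{eq:limit}. The conditional law of the window of $(\xi,Y)$ is therefore $\Lambda_\tau$.

Finally, use the distance $(\int\mc{W}_2^2\dd\tau)^{1/2}$. For an approximating link with error $\epsilon$, the laws $\Lambda_{n,\lfloor n\tau\rfloor}$ are asymptotically within $O(\epsilon)$ of their polynomial counterparts. These converge to the laws \eqref{eq:polylimit}, which are within $O(\epsilon)$ of $\Lambda_\tau$ by the coupling just constructed. Letting $\epsilon\to0$ proves \eqref{eq:main}.

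\section{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

The Gaussian integrals below are classical \cite{manassah,tang}. Assume $P>0$. Since $\E[\su(s)\mid\su(0)]$ is proportional to $\su(0)$, the gain is the constant $\E[|\su(0)|^2e^{i\gamma|\su(0)|^2}]/P=(1-i\gamma P)^{-2}$.

Let $R=\E[\su(s)\ov{\su(0)}]$, let $\Sigma$ be the covariance matrix of $(\su(s),\su(0))$, and let $B=I-i\gamma\Sigma\operatorname{diag}(1,-1)$. Completing the square gives
\[
\E\bigl[K_\gamma\su(s)\,\ov{K_\gamma\su(0)}\bigr]=\frac{(B^{-1}\Sigma)_{12}}{\det B}
=\frac{R}{(1+\gamma^2P^2-\gamma^2|R|^2)^2}
=\sum_{l\ge0}\frac{(l+1)\gamma^{2l}\,R|R|^{2l}}{(1+\gamma^2P^2)^{l+2}} .
\]
The term $l=0$ is $|g|^2R$. The Fourier transform of the other terms is $\mc{D}[V]$ in \eqref{eq:closed}.

Since $V*(V*\check V)^{*l}\le P^{2l}\sup V$, we have $\mc{D}[V]=2\gamma^2V*V*\check V+O(\gamma^4)$, uniformly over uniformly bounded $V$ supported in $\mc{B}$. Also, $g=1+2i\gamma P+O(\gamma^2)$ and $|g|^2=1+O(\gamma^2)$. Induction gives $Q_m=O(\gamma^2)$ and $W_m=W_0+O(\gamma^2)$. Substitution in \eqref{eq:G} and \eqref{eq:Q} yields \eqref{eq:Gweak} and \eqref{eq:Qweak}.

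\section{Proof of Theorem~\ref{th:coded}}\label{app:coded}

(a) The proof of Theorem~\ref{th:law} uses the joint law of the symbols only through second moments, laws of fixed windows, and fixed moments of fixed polynomial links. Each such moment is a linear combination of expectations that involve a bounded number of symbols. For large $n$, all these quantities equal their i.i.d.\ values, so the proof applies unchanged.

(b) Marton's inequality \cite{marton} states that a law at relative entropy $D$ nats from a product law on $l$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{lD/2}$. Here this distance is $o(n)$. Couple the symbols to i.i.d.\ symbols in this way, use the same amplifier noise, and denote the fields of the coded link by $\tilde v_m$. The symbols are bounded, so $\|v_0-\tilde v_0\|=0$. The second part of Lemma~\ref{lem:span}, applied in each span of the i.i.d.\ link, gives $\|v_M-\tilde v_M\|=0$. Now \eqref{eq:main} follows from Parseval's identity and the triangle inequality.

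\section{Proofs of Theorem~\ref{th:rate} and Corollary~\ref{cor:peak}}\label{app:rate}

By \eqref{eq:main}, every subsequence has a further subsequence along which $\Lambda_{n,\lfloor n\tau\rfloor}\to\Lambda_\tau$ for almost every $\tau$. We argue along such subsequences.

(a) The last amplifier adds to the samples i.i.d.\ $\mc{CN}(0,\sigma^2)$ noise that is independent of everything before it. Given any of the finitely many symbol patterns in the window, the density of $\bY_{k-r}^{k+r}$ is thus bounded and Lipschitz, uniformly in $n$. Weak convergence then implies pointwise convergence of the densities and, by Scheff\'e's lemma, convergence in total variation. For a finite alphabet, the minimum error probability and the mutual information are bounded and continuous in total variation. Integrating over $\tau$ proves (a).

(b) In \eqref{eq:limit}, the other channels are independent of channel $c$, and we drop them and the index $c$. Let
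\[
I_r(\mu,\tau)=I(\xi_0;\xi_{-r},\dots,\xi_{-1},Y_{-r}^r),
\]
let $\rho(f)=|G_M|^2p_c/Q_M$, and let $C(\tau)=\int_{\mc{I}_c}\log_2(1+\rho)\dd f$. By the chain rule and the maximum-entropy property of the Gaussian law,
\[
l\,I_r(\mu,\tau)\le I(\xi;Y_{1-r}^{l+r})\le\log_2\det\operatorname{Cov}(Y_{1-r}^{l+r})-\log_2\det\operatorname{Cov}(Z_{1-r}^{l+r}).
\]
Both spectral densities are integrable and at least $\sigma^2$. For such a density $\varphi$, the normalized log-determinant tends to $\int\log_2\varphi$ by Szeg\H{o}'s theorem \cite{gs}. Hence $I_r(\mu,\tau)\le C(\tau)$.

For Gaussian symbols, the error $\xi-\E[\xi\mid Y]$ is independent of $Y$ and has spectral density $1/(1+\rho)$. By the Kolmogorov--Szeg\H{o} formula \cite{gs}, its one-step prediction variance is $2^{-C(\tau)}$. Thus $I_r$ increases to $C(\tau)$ as $r\to\infty$.

Now approximate $\mc{CN}(0,1)$ in $\mc{W}_2$ by finite constellations with unit variance and quarter-turn symmetry. The filter and the noise in \eqref{eq:limit} do not depend on $\mu$, so the window laws converge. Mutual information is lower semicontinuous under weak convergence. Fatou's lemma and monotone convergence therefore show that the supremum in (b) is $\int C(\tau)\dd\tau=C_c$.

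(c) The outputs depend on $(\xi_{c,k})_k$ only through $(X_{c,k})_k$. By the chain rule and independence, the mutual information in (c) is at least
\[
\sum_{k=r}^{n-1}I\bigl(\xi_{c,k};\xi_{c,k-r},\dots,\xi_{c,k-1},Y_{c,k-r},\dots,Y_{c,k+r}\bigr).
\]
After division by $n$, lower semicontinuity and Fatou's lemma bound its lower limit from below by $\int I_r\dd\tau$. Letting $r\to\infty$ proves (c).

For Corollary~\ref{cor:peak}, note that $|g|\le1$ by \eqref{eq:closed}, so $|G_M|\le|G_1|$. With $P(\theta)=\int V_{1,\theta}$, the substitution $\theta=\tau+z_1f$ gives
\[
\iint|G_M|^2W_0\dd\tau\dd f\le\int_0^1\frac{P(\theta)}{(1+\gamma^2P(\theta)^2)^2}\dd\theta .
\]
The integrand on the right is at most $3\sqrt3/(16|\gamma|)<1/(3|\gamma|)$. It tends to zero pointwise when the profiles are scaled to infinity. Both claims now follow from $Q_M\ge\sigma^2$, Jensen's inequality in \eqref{eq:C}, and dominated convergence.

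\end{document}
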